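# Repetition Wins the Lottery: Pruned Random Graph Neural Networks Compute Exactly on Graphs of All Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which computable node classifiers can be obtained by pruning a random recurrent Graph Neural Network (GNN), when the pruned network must be correct on graphs of all sizes. Known strong lottery ticket theorems for continuous weights are approximate, and their width grows with the required accuracy. We show that repetition removes this dependence. With sum aggregation, ReLU activation and Gaussian weights, pruning reaches the message-passing limit except for a single number. That number is the greatest common divisor of the neighbor counts between Color Refinement classes, and it can be read only up to a constant cap. With high probability, one network of width $m$ contains exact tickets for all capped classifiers with programs of at most $\alpha m^2$ bits, for a constant $\alpha>0$. The quadratic bound is optimal, and the time overhead is polynomial.

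The cap disappears when the weights are random signs. With random node initialization, every computable classifier of connected graphs has a ticket. Without recurrence, a Gaussian GNN almost surely has no ticket even for the majority of a node's neighbors.

## 1 Introduction

#### Strong Lottery Tickets

The *Strong Lottery Ticket Hypothesis* (SLTH) says that a wide random network contains a subnetwork that solves a given task with no training (Ramanujan et al. 2020, strengthening Frankle and Carbin 2019). For feed-forward networks it was proved by Malach et al. (2020). A width overhead logarithmic in $1/\varepsilon$ suffices for error $\varepsilon$ (Orseau, Hutter, and Rivasplata 2020; Pensia et al. 2020), and a factor $\log(1/\varepsilon)$ in the number of weights is necessary if all real-weighted targets are to be approximated. Kumar and Natale (2026) treat quantized weights.

For GNNs there are two kinds of guarantees.

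1. Ferbach et al. (2023) approximate equivariant networks on the unit ball. Their width depends on the error, the depth, and the number of nodes.
2. Kummer et al. (2025) give sparse subnetworks that *distinguish* the graphs of a finite dataset as well as Color Refinement does. Kummer et al. (2026) extend this to relational and temporal GNNs.

With analytic activations, generic weights already have the distinguishing power of Color Refinement (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). Distinguishing two inputs, however, does not mean classifying them correctly.

#### Uniform Tickets

A GNN applies to graphs of every size, and it has learned an algorithm only if it is correct on all of them. We call a subnetwork with this property a *uniform* ticket. The approximation theorems do not supply one, because any fixed error in the weights can be amplified by a large degree or a long computation.

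Yan et al. (2023) asked whether the SLTH extends to deep GNNs. In experiments they found accurate untrained subnetworks in *recurrent* GNNs, which reuse one random layer and one mask. We are not aware of a theorem for this setting. We settle the question in its uniform form: which classifiers have a uniform ticket in a random recurrent GNN, and at what width?

#### Recurrent Graph Neural Networks

Message passing is bounded by Color Refinement (Morris et al. 2019; Xu et al. 2019). Rosenbluth and Grohe (2025) proved that recurrent GNNs with hand-picked rational weights attain this bound. Their idea is to spend iterations on recovering what a sum destroys. The nodes isolate one value at a time and let only its holders send. Each node thereby learns its color, rebuilds some graph with that color, and runs the target algorithm on that graph.

We follow the same plan. Their implementation rests on the Turing machine emulation of Siegelmann and Sontag (1995) and needs exact weights, which pruning a Gaussian matrix never provides. We therefore spend iterations also on recovering what the wrong weights destroy.

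#### The Limit of Pruning

One quantity cannot be recovered. Multiplying the aggregation weights by $(j+1)/j$ has the same effect as replacing a $j$-regular graph by a $(j+1)$-regular one, and a finite mask cannot record a random weight precisely enough to separate these for all $j$. So the parity of a node's degree has no uniform ticket. Our main result is that this common scale is the only obstruction.

#### New Results

For random recurrent sum-GNNs with ReLU activation we prove the following.

1. With Gaussian or uniform weights:
   - a. A computable classifier has a uniform ticket if and only if it is *capped* (Def. 3.1). The probability tends to 1 in that case and is 0 otherwise. (Thm. 4.2)
   - b. Width $m$ suffices simultaneously for all capped classifiers described by at most $\alpha m^2$ bits, with polynomial time overhead. This is optimal up to the constant. (Thm. 4.2)
   - c. On planar graphs and on graphs of bounded degree, the cap loses nothing. (Cor. 5.1)
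   - d. With random node initialization, all computable classifiers of connected graphs have tickets. (Thm. 5.3)
   - e. Recurrence is necessary. (Thm. 5.4)
2. With random signs as weights, tickets reach the full message-passing limit. (Thm. 5.2)

#### Roadmap

Section 3 defines the information available to a ticket. Section 4 states the main theorem and reduces it, through two intermediate models, to a pruning problem. Section 5 gives the variants. The remaining proofs are in the appendix.

## 2 Preliminaries

We write $[x]_+=\max(x,0)$, applied entrywise, and $\operatorname{clip}(x)=\min([x]_+,1)$.

Graphs are finite, simple and undirected. Each node has a feature $Z(G,v)\in\{0,1\}^k$, where $k$ is fixed throughout. We denote the order of $G$ by $|G|$ or $n$, the neighbors of $v$ by $N_G(v)$, and the connected component of $v$ by $G_v$. A *classifier* is an isomorphism-invariant map $F$ from rooted graphs $(G,v)$ to $\{0,1\}$.

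Fix a universal Turing machine that simulates every other machine with a constant prefix and polynomial slowdown. A *program* for $F$ with time $T$ is a bit-string $e$ on which this machine computes $F$, taking at most $T(n)$ steps on graphs of order at most $n$.

We use two standard facts. Polynomial-time functions have logspace-uniform Boolean circuits of polynomial size (Arora and Barak 2009, Ch. 6). A counter machine, with increment, decrement and zero test, simulates a logspace machine on input $1^p$ in time $\operatorname{poly}(p)$, by keeping the two halves of the work tape in two counters.

## 3 Message-Passing Information up to Scale

A partition $V_1,\dots,V_\ell$ of the nodes is *stable* if all nodes of $V_i$ have the same feature $z_i$ and the same number $A_{ij}$ of neighbors in $V_j$. Color Refinement computes the unique coarsest stable partition.

**Definition 3.1.** The *sketch* of $(G,v)$ is the triple $(A,z,i_0)$ given by the coarsest stable partition of $G_v$, where $v\in V_{i_0}$. Sketches are taken up to renumbering of the classes.

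The *scale* $\gamma$ is the greatest common divisor of the entries of $A$, with $\gamma=1$ if $A=0$. The *shape* is $(B,z,i_0)$, where $B=A/\gamma$.

A classifier is *mp-invariant* if it depends only on the sketch. For an integer $c\ge1$, it is *$c$-capped* if it depends only on the shape and on $\min(\gamma,c)$. It is *capped* if it is $c$-capped for some $c$.

Sketches are the weak node sketches of Rosenbluth and Grohe, who show that two nodes have the same sketch exactly when Color Refinement gives them the same color in every round. Their networks also receive $|G|$, and their notion of mp-invariance allows dependence on it. Ours do not.

Reachability of a marked node, the parity of the distance to the nearest one, and whether most of the component is marked are all 1-capped. Having degree at least $c$ is $c$-capped. Degree parity is mp-invariant but not capped.

The next lemma adapts the reconstruction used by Rosenbluth and Grohe, which goes back to Otto (1997) and Kiefer, Schweitzer, and Selman (2022).

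**Lemma 3.2.** *Let $(G,v)$ have order $n$, scale $\gamma$, and shape $(B,z,i_0)$. For every integer $j\ge1$, the triple $(jB,z,i_0)$ is a sketch. If $j\le\gamma$, a rooted graph of order at most $2n$ with this sketch can be computed from the triple in time $\operatorname{poly}(n)$.*

For mp-invariant $F$ and $c\in\{1,2,\dots,\infty\}$, let $F^c(G,v)$ be the value of $F$ on the sketch $(\min(\gamma,c)B,z,i_0)$. If $F$ is $c$-capped, then $F^c=F$.

## 4 Main Result

**Definition 4.1.** A *recurrent sum-GNN* (R-GNN) of width $m$ consists of $W_0\in\mathbb R^{m\times(k+1)}$, $W_1,U,W_2\in\mathbb R^{m\times m}$, and $w\in\mathbb R^m$. Its states are

$$h^{(0)}_v=\big[W_0\,(1,Z(G,v))\big]_+,\qquad h^{(t+1)}_v=\Big[W_2\Big[W_1h^{(t)}_v+U\sum_{u\in N_G(v)}h^{(t)}_u\Big]_+\Big]_+ .$$

The coordinates of $h$ are the *state neurons*, and those of the inner bracket are the *hidden neurons*. The *answer* of $v$ at time $t$ is 1 if $w\cdot h_v^{(t)}>0$, and 0 otherwise.

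The network *computes* $F$ if, for every $(G,v)$, the answer equals $F(G,v)$ at all sufficiently large times. It *uses time* $t_0(n)$ if this holds at all times $t\ge t_0(|G|)$.

A *pruning* replaces some weights by 0. A *ticket* for $F$ is a pruning that computes $F$.

Fix a distribution $\mathcal D$ with a density that is positive on $(-1,1)$. In a *random* R-GNN all weights are drawn independently from $\mathcal D$. Multiplying all weights by one positive number changes no answer, so the usual width-dependent scalings are covered as well.

**Theorem 4.2.** *Let $F$ be a computable classifier. If $F$ is capped, a random R-GNN of width $m$ contains a ticket for $F$ with probability tending to 1 as $m\to\infty$. Otherwise, this probability is 0 for every $m$.*

*Furthermore, there is an $\alpha>0$, depending only on $k$ and $\mathcal D$, such that for $m\ge1/\alpha$ the following holds with probability at least $1-e^{-\alpha m}$. For every $c$ and every $c$-capped $F$ that has a program $e$ with time $T$ and*

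$$|e|+\log_2c\le\alpha m^2,$$

*the network contains a ticket for $F$ that uses time $\operatorname{poly}(n+m+T(2n))$.*

The bound $m^2$ is optimal, since a network has at most $2^{3m^2+(k+2)m}$ prunings. For $y\in\{0,1\}^L$, let $F_y$ accept when the sketch has $i\le L$ classes and $y_i=1$. These classifiers are 1-capped and have programs of length $O(L)$. All $2^L$ of them are distinct, because the path on $2i$ equally featured nodes has $i$ classes.

The negative part of the theorem is proved in Appendix B.1. The positive part follows the sequence

$$\text{classifier}\ \to\ \text{analog program}\ \to\ \text{gain machine}\ \to\ \text{perturbed R-GNN}\ \to\ \text{pruning}.$$

### 4.1 Intermediate Reductions

The program $e$ will be stored in the mask. A *table* is a matrix $E\in\{0,1\}^{d\times d}$, with $E_{ab}=0$ outside its range. It *spells* the string obtained by scanning it row by row, writing 0 for each 1 in an odd column and 1 for each 1 in an even column.

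Our first model has exact local arithmetic, but everything that enters a node is multiplied by an unknown factor.

**Definition 4.3.** An *analog program* with parameter $p$ is a list of instructions that all nodes execute in lockstep on nonnegative real registers. It runs with a table $E$ and constants $\rho,\nu_1,\dots,\nu_k\in[\frac12,2]$. Initially $x_1=1$, $x_{1+i}=\nu_iZ(G,v)_i$, and all other registers are 0. The instructions are:

- $x_j\leftarrow\frac12[X-Y]_+$, where $X$ and $Y$ are sums of at most four registers, repetitions allowed;
- $x_j\leftarrow\rho\sum_{u\in N_G(v)}x_i(u)$;
- $x_j\leftarrow\mu E_{ab}\,x_i$, where $a,b\le p$, and $\mu\in[2^{-p^2},1]$ is arbitrary and may change between instructions.

The output is the final content of a designated register.

**Lemma 4.4.** *There are analog programs $\Pi_p$, computable from $1^p$ in logspace, that use a fixed number of registers, never overwrite their inputs, and have the following property. Let $F$ be mp-invariant with program $e$ and time $T$. Let $1\le c\le\infty$, and let $\hat\rho\in[\frac12,2]$ be a dyadic rational with $|\hat\rho-\rho|\le1/(8c)$. Let $E$ be a $d\times d$ table that spells an encoding of $(e,c,\hat\rho)$. If $p\ge\max(10,n,d,T(2n))$, then $\Pi_p$ outputs $F^c(G,v)$ at every node of every graph of order $n$.*

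The proof uses the isolation scheme of Rosenbluth and Grohe. The added difficulty is that a continuous program cannot round the unknown real numbers $\rho,2\rho,3\rho,\dots$ reliably. We repeat the whole computation with many rounding offsets, most of which are safe at all nodes, and take a majority.

In the second model the arithmetic is inexact too. The symbol $\langle a\rangle$ denotes a *gain*: an unknown number in $[0.99a,1.01a]$ that is the same at all nodes and all times. Different occurrences below, and different indices, have separate gains.

**Definition 4.5.** A *gain machine* is a counter machine without input that never decrements a zero counter. Each of its steps is either a counter operation or a command to all nodes. Each node has variables $\mathit{acc}$, $\mathit{buf}$ and finitely many $D_j$. Initially $D_1=\langle1\rangle$, $D_{1+i}=\langle1\rangle Z(G,v)_i$, and the others are 0. The commands are:

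| Command | Effect |
|---|---|
| clear $y$ | $y\leftarrow0$ |
| load $j$ | $\mathit{acc}\leftarrow \mathit{acc}+\langle1\rangle D_j$ |
| move | $\mathit{buf}\leftarrow\langle\frac1{16}\rangle \mathit{acc}$ |
| receive | $\mathit{buf}\leftarrow\langle\frac1{16}\rangle\sum_{u\in N_G(v)}\mathit{acc}(u)$ if this sum is at most $\frac13$; otherwise some value in $[0,\frac18]$ |
| look up | $\mathit{buf}\leftarrow\mu E_{ab}\,\mathit{acc}$ for some $\mu\in[2^{-C(a+b)},\frac1{16}]$, where $a,b\ge1$ are held in two designated counters |
| compare | $\mathit{buf}\leftarrow[\langle1\rangle \mathit{buf}-\langle1\rangle \mathit{acc}]_+$ |
| store $j$ | $D_j\leftarrow D_j+\langle\frac14\rangle \mathit{buf}$ |
| emit | the answer becomes 1 if $\mathit{acc}>0$, and 0 otherwise |

Here $C$ is a constant. The machine is *bounded* if in no run does any node's variable exceed 16.

Abadie, Hutter, and Bölcskei (2026) also let a discrete controller drive analog units in order to buy accuracy with time. Their weights are exact.

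**Lemma 4.6.** *There is a bounded gain machine that runs in stages $p=1,2,\dots$, where stage $p$ takes $\operatorname{poly}(p)$ steps and emits once, at its end. Its gains determine constants $\rho,\nu_i\in[\frac12,2]$ for which the following holds. If $p\ge\max(n,2C)$, and $\Pi_p$ outputs $f\in\{0,1\}$ at $v$ for all choices of the factors $\mu$, then stage $p$ emits $f$ at $v$.*

The machine subtracts by negative feedback (Black 1934). It repeatedly measures what is missing from a result and adds part of it. The remaining bias is the same for all registers, and is therefore harmless.

### 4.2 Reduction to a Pruned R-GNN

A *$\delta$-perturbation* of an R-GNN multiplies each weight by its own factor in $[1-\delta,1+\delta]$. Two gaps remain.

1. **A storage gap.** A gain machine keeps idle variables exactly, whereas a perturbed neuron lets its value drift. We circulate all variables around one ring of neurons, so that each meets the same weights and their ratios stay exact. This resembles dynamic element matching in circuit design (van de Plassche 1976).
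2. **A width gap.** Waiting for a prescribed network to appear among disjoint groups of neurons requires width exponential in its size. We do this only for a core of constant size, and store the program in the mask between two lines of neurons.

**Lemma 4.7.** *For every bounded gain machine there are constants $\delta,C>0$ and, for every $d\times d$ table $E$, an R-GNN $\mathcal N_E$ with the following properties.*

1. *Every $\delta$-perturbation of $\mathcal N_E$ executes the machine with some gains. A lookup takes $O(a+b)$ iterations, and any other step takes $O(1)$.*
2. *$\mathcal N_E$ consists of a fixed* core *and $d$* cells*. Each cell has two state neurons and at most five hidden neurons. The gains depend only on the weights of the core.*
3. *If $E_{ij}=1$, there is a* table weight *$\frac18$ from a designated neuron of cell $i$ to a designated neuron of cell $j$. All other weights are independent of the entries of $E$, and $O(1)$ nonzero ones touch each cell.*
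4. *All weights come from a fixed finite set of rationals. The nonzero entries of $W_0$ and $w$ equal 1.*

We identify $\mathcal N_E$ with a positive multiple of it whose weights lie in $(-\frac12,\frac12)$, and we ignore neurons all of whose weights are pruned.

**Lemma 4.8.** *There is an $\alpha'>0$ such that, with probability $1-e^{-\Omega(m)}$, a random R-GNN of width $m$ has the following property. Every string of length at most $\alpha'm^2$ is spelled by a table $E$, of dimension at most $m$, for which some pruning is a $\delta$-perturbation of $\mathcal N_E$. All these prunings have the same core.*

*Proof of the positive part of Theorem 4.2.* Apply Lemmas 4.7 and 4.8 to the machine of Lemma 4.6. The core determines the gains, and hence $\rho$, before a table is chosen.

Given $e$ and $c$, choose $\hat\rho$ as in Lemma 4.4 with $O(1+\log c)$ bits. If $\alpha$ is small enough, the encoding of $(e,c,\hat\rho)$ has at most $\alpha'm^2$ bits. Take the corresponding pruning.

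Let $p^*=\max(10,n,m,T(2n),\lceil2C\rceil)$. By Lemmas 4.4 and 4.6, every stage $p\ge p^*$ emits $F^c(G,v)=F(G,v)$. Stage $p^*$ ends after $\operatorname{poly}(p^*)$ iterations, and the answer is correct from then on. ∎

## 5 Further Results

The proof above gives a ticket for $F^c$ whenever $F$ is computable and mp-invariant. The scale divides every degree in the component, so it is at most 5 in planar graphs. We obtain the following.

**Corollary 5.1.** *Let $F$ be computable and mp-invariant, and let $c\ge5$. With probability $1-e^{-\Omega(m)}$, some pruning of a random R-GNN computes $F$ on every $(G,v)$ for which $G_v$ has a node of degree at most $c$. This includes all planar graphs and all graphs of maximum degree at most $c$.*

Experiments on strong tickets often use weights of constant magnitude and random sign (Ramanujan et al. 2020; Yan et al. 2023). For uniform tickets, this choice is strictly more expressive than Gaussian weights.

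**Theorem 5.2.** *Let the weights be independent and uniform on $\{-1,1\}$. There is an $\alpha>0$ such that, with probability $1-e^{-\Omega(m)}$, the network contains a ticket for every mp-invariant classifier with a program of at most $\alpha m^2$ bits. The time bound is that of Theorem 4.2.*

*Random node initialization* (Abboud et al. 2021) gives each node an additional input $\xi_v$, drawn uniformly from $[0,1]$, and gives $W_0$ an additional column. Almost surely the smallest difference $\Delta$ between two of these inputs is positive. We return to weights drawn from $\mathcal D$.

**Theorem 5.3.** *There is an $\alpha>0$ such that, with probability $1-e^{-\Omega(m)}$, the following holds for every classifier $F$ with a program of at most $\alpha m^2$ bits and time $T$. Some pruning computes $F$ on all connected graphs, for all pairwise distinct inputs $\xi_v\in[0,1]$, in time $\operatorname{poly}(n+m+T(n)+\log(1/\Delta))$.*

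Finally, let $k\ge1$, and let $\operatorname{Maj}(G,v)=1$ if more than half of the neighbors of $v$ have first feature bit 1. This classifier is 1-capped, and a non-recurrent GNN with weights in $\{-1,0,1\}$ computes it.

**Theorem 5.4.** *Consider a sum-GNN with finitely many layers of ReLU MLPs, of any sizes and with or without biases, followed by a linear threshold. If its parameters have a joint density, then almost surely none of its prunings computes $\operatorname{Maj}$.*

## 6 Concluding Remarks

Pruning a random recurrent GNN yields exact algorithms, at a width that depends on the length of the algorithm and not on the input. For continuous weights, the only loss against the message-passing limit is the exact value of a large common divisor.

The result concerns expressivity. Our constant $\alpha$ is tiny, the polynomials are large, and arithmetic is exact. We do not show that a score-based pruning method finds these tickets from examples. Whether it does is open, as is the smallest possible time overhead.

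## References

- Abadie, V.; Hutter, C.; Bölcskei, H. 2026. Recurrent neural networks approximate continuous functions. arXiv:2606.20325.
- Abboud, R.; Ceylan, İ. İ.; Grohe, M.; Lukasiewicz, T. 2021. The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Arora, S.; Barak, B. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.
- Black, H. S. 1934. Stabilized feedback amplifiers. *Bell System Technical Journal* 13.
- Bravo, C.; Kozachinskiy, A.; Rojas, C. 2024. On dimensionality of feature vectors in MPNNs. *ICML*.
- Ferbach, D.; Tsirigotis, C.; Gidel, G.; Bose, A. 2023. A general framework for proving the equivariant strong lottery ticket hypothesis. *ICLR*.
- Frankle, J.; Carbin, M. 2019. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*.
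- Khalife, S.; Basu, A. 2023. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661.
- Kiefer, S.; Schweitzer, P.; Selman, E. 2022. Graphs identified by logics with counting. *ACM Transactions on Computational Logic* 23.
- Kumar, A.; Natale, E. 2026. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- Kummer, L.; et al. 2025. Weisfeiler and Leman go gambling: Why expressive lottery tickets win. *ICML*.
- Kummer, L.; et al. 2026. A unifying relational perspective on expressive lottery tickets. arXiv:2608.18819.
- Malach, E.; Yehudai, G.; Shalev-Shwartz, S.; Shamir, O. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- Morris, C.; et al. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*.
- Orseau, L.; Hutter, M.; Rivasplata, O. 2020. Logarithmic pruning is all you need. *NeurIPS*.
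- Otto, M. 1997. Canonization for two variables and puzzles on the square. *Annals of Pure and Applied Logic* 85.
- Pensia, A.; Rajput, S.; Nagle, A.; Vishwakarma, H.; Papailiopoulos, D. 2020. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*.
- Ramanujan, V.; Wortsman, M.; Kembhavi, A.; Farhadi, A.; Rastegari, M. 2020. What's hidden in a randomly weighted neural network? *CVPR*.
- Rosenbluth, E.; Grohe, M. 2025. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291.
- Rosenbluth, E.; Tönshoff, J.; Grohe, M. 2023. Some might say all you need is sum. *IJCAI*.
- Siegelmann, H. T.; Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.
- van de Plassche, R. J. 1976. Dynamic element matching for high-accuracy monolithic D/A converters. *IEEE Journal of Solid-State Circuits* 11.
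- Xu, K.; Hu, W.; Leskovec, J.; Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.
- Yan, J.; et al. 2023. Multicoated and folded graph neural networks with strong lottery tickets. *Learning on Graphs*. arXiv:2312.03236.

## A Message-Passing Information up to Scale

*Proof of Lemma 3.2.* If $B=0$, take a single node. Otherwise, let $b_i$ be the class sizes in $G_v$. Counting edges gives $b_iB_{ii'}=b_{i'}B_{i'i}$.

The support of $B$ is connected, so these equations determine $b$ up to a factor. Hence $b=sb^0$ for an integer $s$, where $b^0$ is the least positive integer solution. It is computed by propagating ratios along a spanning tree.

Let $s'$ be the least positive even integer with $jB_{ii'}<s'b^0_{i'}$ for all $i,i'$. If $j\le\gamma$, then $jB_{ii'}\le A_{ii'}\le b_{i'}$, so $s'\le2s$.

Create classes of sizes $s'b_i^0$ with features $z_i$. Put a $jB_{ii}$-regular circulant graph on class $i$, which is possible because its size is even and exceeds the degree. For $i<i'$, join the nodes of class $i$, one after another, to the next $jB_{ii'}$ nodes of class $i'$ in cyclic order. By the balance equation, every node of class $i'$ receives $jB_{i'i}$ edges.

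Choose a root in class $i_0$. Its component meets every class, and so has a stable partition with matrix $jB$.

To see that this partition is the coarsest, run Color Refinement on the class indices. It starts from $z$ and splits indices according to their row sums over the current parts. The process is the same for $jB$ as for $A$, and for $A$ it separates all indices. ∎

## B Main Result

### B.1 The Negative Part of Theorem 4.2

By induction on $t$, the nodes of class $i$ share one state $h_i^{(t)}$, and their aggregation term is $U\sum_{i'}A_{ii'}h_{i'}^{(t)}$. So every classifier computed by an R-GNN is mp-invariant. Moreover, replacing $A$ by $\lambda A$ has the same effect as replacing $U$ by $\lambda U$.

Suppose that $F$ has a ticket with positive probability at width $m$. There are finitely many masks. So for one of them, the set of weight tuples whose masked version computes $F$ has positive probability. This set is Borel and has positive Lebesgue measure. Let $\Omega$ be a bounded subset of positive measure.

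Let $L_\lambda$ multiply $U$ by $\lambda$ and fix the other weights. Approximating $1_\Omega$ in $L^1$ by continuous functions of compact support shows that

$$\|1_\Omega-1_\Omega\circ L_\lambda\|_1\to0\quad\text{as }\lambda\to1 .$$

Hence there is a $c$ such that, for every $j\ge c$, some $\theta\in\Omega$ satisfies $L_{(j+1)/j}\theta\in\Omega$.

Fix a shape with $B\neq0$. By Lemma 3.2, both $jB$ and $(j+1)B$ give sketches. The masked network $\theta$ on $(j+1)B$ has the same states as the masked network $L_{(j+1)/j}\theta$ on $jB$. Both networks compute $F$, so $F$ agrees on the two sketches. This holds for all shapes and all $j\ge c$, so $F$ is $c$-capped. ∎

### B.2 Proof of Lemma 4.4

**Digital computation.** The first instruction type provides $x+y$, $[x-y]_+$ and $x/2$. From these we get $\min(x,y)=x-[x-y]_+$, the function $\operatorname{clip}$, and dyadic constants.

Store a string of known length $L$ as an integer $x<2^L$. Its leading bit is $\operatorname{clip}(x+1-2^{L-1})$. This bit can be removed by doubling it $L-1$ times and subtracting, and a bit $y$ is appended by $x\leftarrow2x+y$. By rotating the string we can read any position.

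The NAND of two bits is $\operatorname{clip}(2-y-y')$. So a circuit can be evaluated with a fixed number of registers, by appending the value of each gate in turn. Each node can therefore run any fixed algorithm clocked by a polynomial in $p$.

**Inputs and disjunctions.** Feature bits are recovered as $\operatorname{clip}(2x_{1+i})$. Table entries are recovered as $\operatorname{clip}(2^{p^2}\mu E_{ab})$, by a lookup applied to $x_1$. Since $p\ge d$, each node obtains $(e,c,\hat\rho)$.

If every node holds a bit $y$, then $p$ repetitions of

$$y\leftarrow\operatorname{clip}\Big(y+2\rho\sum_{u\in N_G(v)}y(u)\Big)$$

give each node the disjunction over its component.

**Listing.** Suppose that every node holds a string of a common polynomial length. The largest string in the component is found bit by bit. If some remaining candidate has a 1 in the current position, the candidates with a 0 drop out.

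Every node records the result, and the holders of that string retire. After $p$ repetitions, each preceded by a disjunction that tests whether any node is left, all nodes have the sorted list of the distinct strings in their component.

**Counting.** Let $J$ be the least power of two with $J\ge4p+4$, and fix an offset $\omega\in\{0,\frac1J,\dots,\frac{J-1}J\}$. When all nodes send a bit, a node with $s$ neighbors that send 1 can form

$$y=2^p\rho s+\omega<2^{2p+1}.$$

For $i=2p,\dots,0$, it computes $y_i=\operatorname{clip}(J(y-2^i))$ and subtracts $2^iy_i$ from $y$. If the fractional part of $y$ is at least $1/J$, the $y_i$ are exactly the binary digits of

$$\psi(s)=\lfloor2^p\rho s+\omega\rfloor .$$

Call $\omega$ *good* if this condition holds for all $s\in\{0,\dots,p\}$. Each $s$ excludes exactly one offset, so at most $p+1$ offsets are not good. The function $\psi$ is strictly increasing, satisfies $\psi(0)=0$, and is the same at all nodes. Assume for now that $\omega$ is good.

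**Refinement.** Initially all nodes have class index 1. In one round, for $i=1,\dots,p$, exactly the nodes of class $i$ send a 1. Each node forms a signature consisting of its index, its feature, and the $p$ values of $\psi$ that it receives. The signatures are listed, and a node's new index is the rank of its signature.

Since $\psi$ is injective, this is Color Refinement on the component. At most $n-1$ rounds split a class, so round $p$ starts from the coarsest stable partition. Its list gives every node $z$ and the matrix $\Psi=(\psi(A_{ii'}))$. The node's own signature gives it $i_0$.

**Decoding.** If $\Psi=0$, the node is isolated and knows its sketch. Otherwise, let $\Psi^*,A^*,B^*$ be the largest entries of $\Psi,A,B$. From $|\Psi_{ii'}-2^p\rho A_{ii'}|<1$ and $\Psi^*\ge2^{p-1}$ we get

$$\Big|\frac{\Psi_{ii'}}{\Psi^*}-\frac{A_{ii'}}{A^*}\Big|\le\frac2{\Psi^*}\le2^{2-p}<\frac1{2p^2}.$$

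So $A_{ii'}/A^*$ is the unique nearest fraction with denominator at most $p$. These fractions determine $B$.

Next, let $\hat\gamma=\Psi^*/(2^p\hat\rho B^*)$. Then $|\hat\gamma-\gamma\rho/\hat\rho|<\frac14$ and $|\rho/\hat\rho-1|\le1/(4c)$. If $\gamma\le c$, it follows that $|\hat\gamma-\gamma|<\frac12$. If $\gamma>c$, it follows that $\hat\gamma>c-\frac12$. Rounding $\hat\gamma$ and capping at $c$ therefore gives $j=\min(\gamma,c)$.

The node builds the graph of Lemma 3.2 for $jB$ and runs $e$ on it for at most $p$ steps. The result is $F^c(G,v)$.

**Majority.** The program $\Pi_p$ performs all of the above afresh for each offset, clips each result to $[0,1]$, and adds the results. At most $2p+1$ offsets are not good; the slack is used in Theorem 5.3. So the sum $\sigma$ is at most $2p+1$ if $F^c(G,v)=0$, and at least $2p+3$ otherwise. The output is $\operatorname{clip}(\sigma-2p-1)$.

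The instruction list consists of a fixed number of nested loops with polynomial bounds around logspace-uniform circuits. It is therefore computable in logspace. ∎

### B.3 Proof of Lemma 4.6

Denote the gains of load $j$ and store $j$ by $l_j$ and $s_j$, those of move and receive by $\beta$ and $\beta'$, and the two gains of compare by $g_+$ and $g_-$. Define the *value* of $D_j$ as $v_j=l_jD_j$, so that loading adds values exactly. Put

$$\kappa=\frac{g_+\beta}{g_-}\in\Big[\frac1{17},\frac1{15}\Big],\qquad\eta_j=2l_js_jg_-\in[0.4,0.6],\qquad\rho=\frac{\beta'}{\beta}.$$

Initially $v_{1+i}/v_1=\nu_iZ(G,v)_i$, for constants $\nu_i\in[\frac12,2]$ determined by the gains.

**Feedback.** Let $X$ be a sum of at most eight values and $Y$ a sum of at most one, neither involving $v_j$. A *cycle* does the following:

1. Clear $\mathit{acc}$, load $X$, and move.
2. Clear $\mathit{acc}$, load $Y$, and load $j$ twice.
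3. Compare, and store $j$.

Its effect is

$$v_j\leftarrow v_j+\eta_j\Big[\tfrac12(\kappa X-Y)-v_j\Big]_+ .$$

Clearing $D_j$ and running $S$ cycles therefore gives

$$v_j=(1-\varepsilon_j)\cdot\tfrac12[\kappa X-Y]_+,\qquad\varepsilon_j=(1-\eta_j)^S\le0.6^S.\tag{1}$$

**One instruction.** The machine has two banks of variables and a temporary variable. The current bank represents the registers of the analog program at some scale $\lambda$, as $\tilde x_i=v_i/\lambda$. An instruction is executed by filling the other bank at scale $\kappa\lambda$, after which the banks swap roles.

- For $x_j\leftarrow\frac12[X-Y]_+$, first apply (1) to $Y+Y$ with nothing subtracted. This puts $(1-\varepsilon')\kappa\lambda\tilde Y$ into the temporary variable. Then apply (1) to $X$ and the temporary variable. The result is
$$\tilde x_j=(1-\varepsilon)\tfrac12\big[\tilde X-(1-\varepsilon')\tilde Y\big]_+,\qquad\varepsilon,\varepsilon'\le0.6^S.\tag{2}$$
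- For aggregation, apply (1) to $x_i+x_i$ with nothing subtracted, using receive in place of move. If the received sum is at most $\frac13$, the result is $\tilde x_j=(1-\varepsilon)\rho\sum_u\tilde x_i(u)$.
- For a lookup, clear $\mathit{acc}$ and the target, then load, look up and store. The result is $\tilde x_j=\mu'E_{ab}\tilde x_i$, where $\mu'=l_js_j\mu/\kappa\in[\mu,1]$. If $p\ge2C$, then $\mu'\ge2^{-p^2}$.
- Each unchanged register is copied as $\frac12[x_i+x_i]_+$.

**Boundedness.** Suppose that all values are at most 2. Then $\mathit{acc}\le16$ and $\mathit{buf}\le2$. A cycle moves $v_j$ at most up to $g_+\mathit{buf}/(2g_-)<2$, even when a received sum exceeds $\frac13$. A lookup also writes less than 2. So all values stay at most 2 in every run, and the machine is bounded.

**One stage.** Let $H$ be a polynomial exceeding the length of $\Pi_p$, and let $\Lambda=4p$. Choose polynomials $H'$ and $S$ with

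$$15^{H'}\ge6\Lambda^{H+1},\qquad 2(H+H')\,\Lambda^{H+H'}\,0.6^S\le0.1 .$$

Stage $p$ starts with $H'$ pure copying steps. The first reads the input variables, which are never written, at scale $v_1$, and sets the other registers to 0. The machine then generates $\Pi_p$ on its counters and executes each instruction as it appears.

Finally, it executes $y\leftarrow\frac12[x_{\rm out}+x_{\rm out}-x_1]_+$, loads $y$ into the cleared accumulator, and emits. The stage takes $\operatorname{poly}(p)$ steps.

**Correctness.** Let $p\ge\max(n,2C)$. Copying does not increase $\tilde x$, and any other instruction increases its maximum by a factor of at most $\Lambda$. So $\tilde x\le2\Lambda^H$ throughout. After the copying steps $\lambda\le2\cdot15^{-H'}$, so every received sum is at most $2p\cdot2\Lambda^H\lambda\le\frac13$.

Compare $\tilde x$ with the exact run of $\Pi_p$ that uses the lookup factors $\mu'$. In the maximum norm over nodes and registers, every instruction is $\Lambda$-Lipschitz. Its simulation adds an error of at most $\Lambda\,0.6^S\|\tilde x\|$. By induction, the error after $t$ instructions is at most $2t\Lambda^t0.6^S\le0.1$.

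In the final instruction, the bracket of (2) is thus at most $0.2-0.81<0$ if $f=0$, and at least $1.8-1.1>0$ if $f=1$. The stage emits $f$. ∎

### B.4 Proof of Lemma 4.7

We first describe a system of registers and channels, and then its control. A *channel* $o$ has a linear form $\phi_o$ in the registers and a target register; we write $\phi_o\to\text{target}$. In each iteration some channels are open. Each register is replaced by the sum of $[\phi_o]_+$ over the open channels that target it.

Each channel will be one hidden neuron. A perturbation therefore multiplies each coefficient of $\phi_o$ by a fixed factor in $[(1-\delta)^2,(1+\delta)^2]$. With $R$ as below, we choose $\delta$ so small that products and quotients of at most $4R$ such factors lie in $[0.99,1.01]$.

**The ring.** The *ring variables* are $\mathit{acc}$, $\mathit{buf}$, the $D_j$, a reference $P$, and one variable $u_i$ for each counter. We include an auxiliary counter for lookups. Let $R$ be the number of ring variables.

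There are registers $r_0,\dots,r_{R-1}$ and ring channels $r_i\to r_{i+1}$, with indices modulo $R$. Let $g_i$ be their perturbed coefficients. Each variable $y$ has a home position $\iota(y)$. The matrix $W_0$ writes 1 into $P$, $D_1$ and each $u_i$, and writes the feature bits into the $D_{1+i}$.

A *revolution* consists of $R$ iterations. In an idle revolution, every variable returns home multiplied by the same number $\prod_ig_i$. We read the machine's variables at the start of each revolution, in units of $P$. In these units, idle variables are kept exactly. The value of $P$ is the same at all nodes.

**Arithmetic.** Each of load $j$, move, compare and store $j$ has a single channel, used whenever that command is issued. The channel is opened in the first iteration of a revolution. It reads the home positions and targets $r_{\iota(y)+1}$, where $y$ is the variable being written. To overwrite or clear $y$, the ring channel leaving $\iota(y)$ is closed in that iteration.

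The effective coefficients are those of the channel divided by $g_{\iota(y)}$. They are fixed gains, as required.

**Counters.** There is one damping channel $r_0/4\to r_1$. Using it in place of the ring channel multiplies the passing variable by an extra factor $\vartheta=\langle\frac14\rangle$. This factor is the same for all variables, and each variable passes position 0 once per revolution.

To increment counter $i$, damp $u_i$. To decrement it, damp all other ring variables. The ratios of the other variables to $P$ do not change, and

$$u_i/P=\langle1\rangle\,\vartheta^{\text{(value of counter }i)} .$$

At the start of a revolution, every perturbed version of the form $u_i-P/2$ is thus at least $P/5$ if the counter is zero, and at most $-P/5$ otherwise.

**Receiving.** Let $\Sigma$ be the sum of $r_{\iota(\mathit{acc})-1}$ over the neighbors, and let $P'=r_{\iota(P)-1}$. An extra register is updated in every iteration by

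$$\mathit{in}\leftarrow\big[\,[\Sigma]_+-2[\Sigma-P']_+\big]_+ .$$

This uses the only two nonzero entries of $U$. Under perturbation, $\mathit{in}$ is a fixed multiple of $\Sigma$ when $\Sigma\le P'/2$. It is always at most $1.1P'$, since it is nonincreasing in $\Sigma$ once the second term is active.

To execute receive, run an idle revolution and then write $\mathit{in}/16$ into $\mathit{buf}$. This has the effect required by Definition 4.5.

**Emitting.** A register $\mathit{out}$ has a hold channel $\mathit{out}/8\to \mathit{out}$. The command emit replaces it for one iteration by $\mathit{acc}/8\to \mathit{out}$. The vector $w$ reads $\mathit{out}$. Holding preserves whether the register is positive.

**Lookups.** Cell $i$ has registers $\mathit{row}_i$ and $\mathit{col}_i$, and the following channels, where they are defined:

- hold channels $\mathit{row}_i/8\to \mathit{row}_i$ and $\mathit{col}_i/8\to \mathit{col}_i$;
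- shift channels $\mathit{row}_{i-1}/8\to \mathit{row}_i$ and $\mathit{col}_i/8\to \mathit{col}_{i-1}$;
- a table channel $\sum_{i'}E_{i'i}\,\mathit{row}_{i'}/8\to \mathit{col}_i$.

By default only the hold channels are open. To shift a line, its shift channels replace its hold channels for one iteration. A lookup proceeds as follows:

1. Close all cell channels for one iteration, while opening a channel $\mathit{acc}/8\to \mathit{row}_1$.
2. Shift the rows $a-1$ times.
3. Open the table channels for one iteration.
4. Shift the columns $b-1$ times.
5. Write $\mathit{col}_1/16$ into $\mathit{buf}$.

The loops run on the counters, which are restored afterwards, in $O(a+b)$ revolutions. In each iteration, the carried value is multiplied by about $\frac18$, and $P$ by about 1 or $\frac14$. So $\mathit{buf}=\mu E_{ab}\mathit{acc}$ with $2^{-C(a+b)}\le\mu\le\frac1{16}$, for a constant $C$. If $a>d$ or $b>d$, the result is 0. At most one row register is nonzero at any time.

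**A uniform bound.** From now on, $P$ denotes the current content of the register holding the reference. At the start of a revolution, all ring variables are at most $16P$. During a revolution they stay below a constant multiple of $P$, and so does $\mathit{in}$. The cell registers and $\mathit{out}$ originate from $\mathit{acc}$ and shrink faster than $P$.

Every form has at most two nonzero terms at any time. Hence there is an integer $K\ge1$, independent of $G$, $d$ and $E$, such that every perturbed form has absolute value at most $KP$. This covers closed channels and the test forms below.

**Control.** The schedule above is run by a finite automaton whose state includes the position within the revolution. It does not depend on $d$ or $E$. Each state $q$ has a test form $\tau_q$. For a zero test this is $u_i-P/2$, and otherwise it is the register currently holding $P$. The sign of $\tau_q$ selects the next state.

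Give each $q$ a state neuron $\chi_q$, and let $W_0$ write 1 into the neuron of the initial state. With $M=3K$, the hidden neurons, besides the two for receiving, are

$$y_o=\Big[\phi_o-M\sum_{q:\ o\text{ is closed in }q}\chi_q\Big]_+,\qquad y_q^\pm=\Big[\pm M\tau_q-M^2\sum_{q'\ne q}\chi_{q'}\Big]_+ .$$

The matrix $W_2$ adds $y_o$ to its target register, and adds $y_q^\pm$ to the neuron of the corresponding successor of $q$.

We show by induction that, in every perturbation, only the neuron of the current state $q$ is nonzero, and that $\chi_q\ge P/2$. Given this, an open channel receives no inhibition, and a closed channel has input at most $KP-0.49MP<0$. Likewise $y_{q'}^\pm=0$ for $q'\ne q$.

Of $y_q^+$ and $y_q^-$, the one with the wrong sign is 0, and the other is at least $MP/5$. The next value of $P$ is at most $1.01P$, so the claim holds in the next iteration.

This proves property 1. Properties 2–4 are read off the construction. ∎

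### B.5 Proof of Lemma 4.8

Say that a random weight *fits* a nonzero value $a$ if it lies between $(1-\delta)a$ and $(1+\delta)a$. Only finitely many values occur, so each is fitted with probability at least some constant $\pi>0$. Weights that should be zero impose no condition, since they are pruned.

**The core.** Split half of the state neurons and half of the hidden neurons into $\Omega(m)$ disjoint groups of the size of the core. Each group fits all weights of the core with constant probability, independently of the others. With probability $1-e^{-\Omega(m)}$, one of them does.

**The cells.** Split the remaining neurons into $\lfloor m/10\rfloor$ groups, each with two state neurons and five hidden neurons. Go through the groups in order, and test each as the next cell, ignoring table weights.

A test inspects $O(1)$ weights, which lie inside the group or join it to the core or to earlier cells. None of them has been inspected before. So each test succeeds with at least a constant conditional probability. By the Chernoff bound, with probability $1-e^{-\Omega(m)}$ we obtain $d$ cells, for a fixed even $d=\Theta(m)$.

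**The table.** The $d^2$ table positions are still uninspected. Group them into pairs $(i,2j-1),(i,2j)$, and call a pair *usable* if both of its weights fit. Pairs are usable independently, each with probability at least $\pi^2$. With probability $1-e^{-\Omega(d^2)}$, at least $\pi^2d^2/4$ pairs are usable.

To spell a string of at most this length, go through the usable pairs row by row. Keep the first weight of a pair for a 0 and the second for a 1. Prune all other table positions, and all other weights that are zero in $\mathcal N_E$. ∎

## C Further Results

*Proof of Theorem 5.2.* Take $\mathcal N_E$ with its original rational weights. Multiply $W_1,U,W_2$ by a common denominator, which changes no answer. All weights are now integers of absolute value at most a constant $L$, and the nonzero entries of $W_0$ and $w$ are 1.

Replace each neuron by $L$ copies. Say that an $L\times L$ block of random signs *fits* an integer $a\ne0$ if all its entries have the sign of $a$. Keeping $|a|$ entries in each row then realizes the weight $a$ exactly, since copies of one neuron carry equal values. An entry of $W_0$ needs one positive sign for each copy, and $w$ needs one positive sign.

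Each of these events has constant probability. The proof of Lemma 4.8 therefore applies, with groups that are $L$ times larger. The resulting pruning behaves as the unperturbed $\mathcal N_E$, for which $\rho=1$. Apply Lemmas 4.4 and 4.6 with $\hat\rho=1$ and $c=\infty$, and note that $F^\infty=F$. ∎

*Proof of Theorem 5.3.* The proofs of Lemmas 4.6–4.8 use only that the inputs lie in $[0,1]$, and they apply to any logspace family of analog programs with a fixed number of registers that preserves its inputs. So we may give the programs one more input register $\nu\xi_v$, with $\nu\in[\frac12,2]$.

Modify $\Pi_p$ as follows. For each offset $\omega$, every node first computes $\lfloor2^p\nu\xi_v+\omega\rfloor$ by the digit extraction of Appendix B.2, and includes this integer in its signatures. This excludes at most $n\le p$ further offsets, so at most $2p+1$ are not good.

If $2^{p-1}\Delta\ge1$, these integers are pairwise distinct. All classes are then singletons. Since $G$ is connected, the nonzero pattern of $\Psi$ is the adjacency matrix of $G$. Each node thus has an isomorphic copy of $(G,v)$, and runs $e$ on it.

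Every stage $p\ge\max(10,n,m,T(n),2C,1+\log_2(1/\Delta))$ emits $F(G,v)$. The rest is as in the proof of Theorem 4.2. ∎

*Proof of Theorem 5.4.* We use that a GNN is piecewise polynomial on stars, as do Rosenbluth, Tönshoff, and Grohe (2023); see also Khalife and Basu (2023).

Let $G_{a,b}$ be the star with $a$ leaves of feature $(1,0,\dots,0)$, in which the center and $b$ further leaves have feature 0. At the center, $\operatorname{Maj}$ is 0 in $G_{t,t}$ and 1 in $G_{t+1,t}$.

Fix a mask. An *activation pattern* says, for each of the three node types and each neuron of each layer, whether its ReLU acts as the identity or as zero. Under a fixed pattern, every preactivation, including the final score, is a polynomial in $a$, $b$ and the parameters. Its coefficients are nonnegative integers. There are finitely many such polynomials.

For each nonzero one, take its part of top degree in $(a,b)$ and set $a=b=1$. No cancellation is possible, so the result is a nonzero polynomial in the parameters. Almost surely it does not vanish. In that case, for all large $t$, the preactivation has the same sign at $(t,t)$ as at $(t+1,t)$.

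By induction over the neurons, for all large $t$ the stars $G_{t,t}$ and $G_{t+1,t}$ have the same activation pattern and the same answer at the center. So the mask almost surely fails to compute $\operatorname{Maj}$. There are finitely many masks, and the theorem follows. ∎
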